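# AN ACCELERATED FIXED POINT METHOD AND THE EXACT SOLUTION OF CONVEX POLYNOMIAL COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the monotone complementarity problem for $F(x)=\nabla f(x)+Kx$, where $f$ is a convex polynomial of fixed degree on $\Re^n$ and $K$ is skew-symmetric. A fixed point iteration is accelerated by an extrapolation based on Euler's identity. If the coefficients of $f$ are bounded by $\Lambda$ and its modulus of convexity is at least $1/\Lambda$, accuracy $\varepsilon$ is reached with a number of arithmetic operations and positive definite linear complementarity problems that is polynomial in $n$ and $\log\log(\Lambda/\varepsilon)$. For rational data, Tihonov regularization then decides solvability and sign conditions at the least two-norm solution, with no regularity assumption. We show that this exact problem, already for convex quartic programs, is polynomially Turing equivalent to the positive definite linear complementarity problem with data given by arithmetic circuits. Without sign constraints it is equivalent to PosSLP.

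## § 1. Introduction

Given a monotone operator $F:\Re^n\to\Re^n$, the complementarity problem NLCP$(F)$ asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. It is written LCP$(M,q)$ when $F(x)=Mx+q$. We treat the operators

$$F(x)=\nabla f(x)+Kx,\qquad K^T=-K, \tag{1.1}$$

where $f$ is a polynomial of degree at most $d$, convex on all of $\Re^n$. This class contains every monotone linear problem. It also contains the optimality conditions for minimizing a convex polynomial over a polyhedron.

A monotone linear problem with rational data can be solved exactly in polynomial time [Kozlov, Tarasov and Khachiyan, 1979]. For nonlinear problems, Subramanian [1986] combined projection steps with Tihonov regularization and summability. He observed that such fixed point methods are very slow near a solution, and suggested using them to start a method of Newton type.

The usual guarantees for Newton-type methods need a regular solution [Josephy, 1979] or a Lipschitzian error bound [Yamashita and Fukushima, 2001]. Both conditions fail for $F_i(x)=x_i^3$. Deflation restores local quadratic convergence for singular equations [Lecerf, 2002], but its cost bounds involve the multiplicity, which is $3^n$ in this example.

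The closest earlier result is due to Slot, Steurer and Wiedmer [2025]. They minimize a convex polynomial over a polyhedron to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This does not decide the sign of the minimum, which can be nonzero and doubly exponentially small. To our knowledge, the best upper bound available for that question was the one for the existential theory of the reals.

Our aim is to determine how much harder (1.1) is than the linear problem. For fixed $d$ we prove two results.

* In the strongly convex case, the problem reduces to a number of linear problems that is polynomial in $n$ and in the *double* logarithm of the accuracy and the conditioning (Theorem 2.9). The Tihonov parameter may therefore be taken doubly exponentially small.
* For $d\ge4$, the exact problem is polynomially Turing equivalent to the positive definite linear problem with data given by arithmetic circuits. It therefore lies in the counting hierarchy. Without sign constraints, it is equivalent to deciding the sign of a circuit (Theorem 3.5).

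We now fix notation. It is convenient to allow free variables. We put $C=\Re^m_+\times\Re^{n-m}$ and call $x\in C$ a solution if $F(x)^T(y-x)\ge0$ for all $y\in C$. Thus $m=n$ gives NLCP$(F)$, and $m=0$ gives $F(x)=0$. A positive definite matrix need not be symmetric. Logarithms are to base 2, and we assume $n\ge2$.

The letter $c$ denotes positive constants that depend only on $d$ and may change between occurrences. We write $a\lesssim b$ for $a\le n^cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

For a polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients, and $[p]$ is $p$ with its affine part deleted. For an affine vector field $Y$, $\|Y\|$ has the same meaning and $Yp=\nabla p^TY$. The symbol ▮ closes a proof.

## § 2. An Accelerated Fixed Point Method

In this section the data are real and $K$ is any skew-symmetric matrix. We assume that the coefficients of $f$ are at most $\Lambda\ge4$ in absolute value, and that $\nabla^2f\succeq\Lambda^{-1}I$ everywhere. There is then a unique solution $x^*$, and $\|x^*\|\le\sqrt n\,\Lambda^2$.

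A *linear step* is the solution of a problem on $C$ whose operator is affine with a positive definite matrix. After the free variables are eliminated, this is a positive definite LCP of order $m$.

Let $T\ge\log\Lambda$ be a parameter, to be fixed in Theorem 2.9. A computation is *cheap* if it uses at most $(n+\log T)^c$ arithmetic operations, comparisons and linear steps. All cost statements below concern inputs with $\|x\|\le2^T$ and $|\log\mu|\le3T$.

**2.1. Definition.** *Write*

$$D_x(v)=f(x+v)-f(x)-\nabla f(x)^Tv=\sum_{k=2}^dD_{x,k}(v),$$

*with $D_{x,k}$ homogeneous of degree $k$. The error of $x$ is $e(x)=D_{x^*}(x-x^*)$. For $\mu>0$ let*

$$N_{x,\mu}(v)=\max_{2\le k\le d}\big(|D_{x,k}(v)|/\mu\big)^{1/k}.$$

*A frame at $(x,\mu)$ is a square matrix $B$ with $N_{x,\mu}(Bz)\asymp\|z\|$ for all $z$.*

**2.2. Proposition.** *Let $N=N_{x,\mu}$.*

(1) *For all $v$,*

$$c^{-1}\min\{N(v)^2,N(v)^d\}\le D_x(v)/\mu\le d\max\{N(v)^2,N(v)^d\}. \tag{2.1}$$

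*Moreover, $N$ is within a factor $c$ of a norm.*

(2) *If $N(y-x)\le R$ with $R\ge2$, then $N_{y,\mu}$ and $N$ agree within a factor $R^c$.*

(3) *If $B$ is a frame at $(x,\mu)$, the coefficients of $D_x(Bz)/\mu$ are $\lesssim1$ in absolute value.*

*Proof.* By convexity, $0\le D_x(sv)\le D_x(v)$ for $0\le s\le1$. All norms on univariate polynomials of degree at most $d$ are equivalent, so $|D_{x,k}(v)|\le cD_x(v)$. This is the lower bound in (2.1), and the upper bound is immediate. Hence $N$ is within a factor $c$ of the norm with unit ball

$$\Omega=\{v: D_x(v)\le\mu,\ D_x(-v)\le\mu\}.$$

For (2), put $u=y-x$ and let $N(v)\le1$. Then

$$D_y(v)\le D_y(v)+D_y(-v)=D_x(u+v)+D_x(u-v)-2D_x(u)\le cR^d\mu.$$

By (2.1), $N_{y,\mu}\le R^cN$. In particular $N_{y,\mu}(x-y)\le R^c$, so we may exchange the roles of $x$ and $y$.

The polynomial in (3) is $\lesssim1$ on the unit ball. Each of its coefficients belongs to a restriction to at most $d$ variables, so equivalence of norms applies again. ▮

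**2.3. Proposition.** *A frame at $(x,\mu)$ can be computed cheaply.*

*Proof.* Let $|\cdot|$ be the norm with unit ball $\Omega$, and let $\Omega^\circ$ be the polar set. The set $\Omega$ lies between the Euclidean balls of radii $2^{-n^cT}$ and $2^{n^cT}$.

Given $b\ne0$, use bisection on the exponent to find a power of two $s$ for which $v=sb$ satisfies $D_x(v/2)<\mu\le D_x(v)$. Then $|v|\le c$. Convexity and (2.1) give

$$\nabla D_x(v)^Tv\ge\mu,\qquad \nabla D_x(v)^Tw\le D_x(v+w)\le c_1\mu\quad(w\in\Omega).$$

So $\xi(b)=\nabla D_x(v)/(c_1\mu)$ belongs to $\Omega^\circ$ and satisfies $\xi(b)^Tb\ge|b|/c_2$.

We maintain a nonsingular matrix $X$ with rows in $\Omega^\circ$, starting from $X=I/(1+\Lambda\mu)$. Let $b_i$ be the columns of $B=X^{-1}$, and put $\theta=\max_i\xi(b_i)^Tb_i$. If $\theta\le2$, stop. In that case

$$\|z\|_\infty\le|Bz|\le2c_2\|z\|_1,$$

so $B$ is a frame. Otherwise replace row $i$ by $\xi(b_i)$ for a maximizing index $i$. This multiplies $\det X$ by $\theta$.

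Let $\delta^*$ be the largest absolute determinant of a matrix with rows in $\Omega^\circ$, and put $\lambda=\log(\delta^*/|\det X|)$. Then

$$2^\lambda\le n!\prod_i|b_i|\le(nc_2\theta)^n.$$

Each replacement therefore lowers $\lambda$ by at least $\max\{1,\lambda/n-\log(nc_2)\}$. Initially $\lambda\lesssim T$, so there are at most $cn\log(nT)$ replacements.

The rows of $X$ stay in $\Omega^\circ$ and its determinant increases. Hence $|\log\|b_i\||\lesssim T$ throughout, and every bisection takes at most $c\log(nT)$ evaluations. ▮

Given a frame $B$ at $(x,\mu)$, we describe the point $x+Bz$ by $z$. Put

$$g(z)=\frac{D_x(Bz)}\mu,\qquad \mathcal L(z)=\frac1\mu B^T\big(F(x)+KBz+\mathcal N_C(x+Bz)\big),$$

where $\mathcal N_C$ is the normal cone. The operator $\mathcal L$ is monotone, and $z^*=B^{-1}(x^*-x)$ satisfies

$$0\in\nabla g(z^*)+\mathcal L(z^*). \tag{2.2}$$

For positive definite $H$, solving $0\in Hz+b+\mathcal L(z)$ is one linear step.

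The next result provides the basic fixed point iteration. It also serves to certify a proposed point.

**2.4. Proposition.** *There is a cheap procedure which, given $(x,\mu)$, either fails or returns a point $y$ with $e(y)\le\mu/2$. It does not fail when $e(x)\le\mu$.*

*Proof.* Compute a frame. By Proposition 2.2 there is a number $R=n^c$ such that $e(x)\le\mu$ implies $\|z^*\|\le R$. There is also a number $L=n^c$ such that $\nabla^2g\preceq LI$ on the ball of radius $2R$. Let $\rho=n^{-c}$, with the exponent chosen below.

Starting from $z^0=0$, perform $\lceil2R^2/\rho^2\rceil$ steps of

$$0\in\nabla g(z^j)+L(z^{j+1}-z^j)+\mathcal L(z^{j+1}). \tag{2.3}$$

Return $y=x+Bz^{j+1}$ if, for some $j$,

$$\|z^j\|\le2R,\qquad\|z^{j+1}\|\le2R,\qquad\|z^{j+1}-z^j\|\le\rho. \tag{2.4}$$

Otherwise fail.

Suppose first that $e(x)\le\mu$. Write $u=z^j-z^*$ and $u^+=z^{j+1}-z^*$, and assume inductively that $\|u\|\le R$. Then $\nabla g(z^j)-\nabla g(z^*)=Gu$ for a symmetric matrix $G$ with $0\preceq G\preceq LI$. Monotonicity of $\mathcal L$ gives $(Gu+L(u^+-u))^Tu^+\le0$. Since $u^TGu^+\ge-\frac L4\|u^+-u\|^2$, we obtain

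$$\|u^+\|^2\le\|u\|^2-\tfrac12\|u^+-u\|^2.$$

Summing shows that (2.4) occurs.

Now suppose only that (2.4) holds, and let $z=z^{j+1}$. The set $\nabla g(z)+\mathcal L(z)$ contains a vector of norm at most $L\rho$. By Proposition 2.2(2), $B$ is also a frame at $(y,\mu)$. With $\nu=N_{y,\mu}(x^*-y)$, monotonicity and (2.2) give

$$\frac{D_y(x^*-y)+e(y)}\mu=(\nabla g(z)-\nabla g(z^*))^T(z-z^*)\le L\rho\|z-z^*\|\lesssim\rho\nu.$$

The implied constant does not depend on $\rho$. By (2.1), $\min\{\nu^2,\nu^d\}\lesssim\rho\nu$. For a large enough exponent in $\rho$, this forces $\nu\le1$, and then $e(y)\le\mu/2$. ▮

Repeating this procedure gives linear convergence. To do better, we show that $f$ is nearly weighted homogeneous about $x^*$ at every scale that is far from a set of at most $nd$ exceptional ones.

Write $N_t=N_{x^*,2^{-t}}$. For $v\ne0$, the function

$$t\mapsto\log N_t(v)=\max_k\frac{t+\log|D_{x^*,k}(v)|}k \tag{2.5}$$

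is convex and piecewise linear, with slopes among $1/d,\dots,1/2$.

**2.5. Definition.** *For $2\le k<d$, let $\tau_k(v)$ be the infimum of those $t$ at which the right slope of (2.5) is at least $1/k$. Put*

$$\tau_{k,i}=\inf_{\dim V=i}\ \sup_{0\ne v\in V}\tau_k(v),\qquad1\le i\le n.$$

*The finite numbers $\tau_{k,i}$ are called critical levels.*

The algorithm does not need to know the critical levels.

**2.6. Theorem.** *Suppose that $[t-\Delta,t+\Delta]$ contains no critical level. Then there are a matrix $U$ and integers $k_1,\dots,k_n\in\{2,\dots,d\}$ such that*

$$n^{-cn}\|u\|\le N_t(Uu)\lesssim\|u\|. \tag{2.6}$$

*Moreover, the coefficient $a_\alpha$ of $u^\alpha$ in $2^tD_{x^*}(Uu)$ satisfies*

$$|a_\alpha|\lesssim2^{-\Delta|w(\alpha)-1|},\qquad w(\alpha)=\sum_i\alpha_i/k_i. \tag{2.7}$$

*Proof.* For $2\le k<d$, let $n_k$ be the number of indices $i$ with $\tau_{k,i}<t$. Put $n_1=0$ and $n_d=n$. These numbers are nondecreasing in $k$. Set $k_i=k$ when $n_{k-1}<i\le n_k$.

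Since the interval contains no critical level, two facts hold throughout it.

* Some subspace of dimension $n_k$ has slopes at least $1/k$ for all its nonzero vectors.
* Every subspace of dimension $n_{k-1}+1$ contains a nonzero vector whose slopes are at most $1/k$.

By Proposition 2.2(1) and John's theorem, there are Euclidean norms $E_s\asymp N_s$. Let $s_0=t-\Delta$, and let $\sigma_1(s)\ge\dots\ge\sigma_n(s)$ be the singular values of $E_s$ relative to $E_{s_0}$. The two facts and the Courant–Fischer theorem give

$$\sigma_i(s)\asymp2^{(s-s_0)/k_i},\qquad|s-t|\le\Delta. \tag{2.8}$$

Take a basis that is orthonormal for $E_{t-\Delta}$ and orthogonal for $E_{t+\Delta}$, ordered by these singular values. Multiply its $i$th vector by $2^{-\Delta/k_i}$ to obtain the $i$th column of $U$.

By (2.8), $U\operatorname{diag}(2^{\mp\Delta/k_i})$ is a frame at $(x^*,2^{-(t\pm\Delta)})$. Proposition 2.2(3), applied to these two frames, gives

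$$2^{\pm\Delta(1-w(\alpha))}|a_\alpha|\lesssim1.$$

This is (2.7).

In particular all $|a_\alpha|\lesssim1$, so $E_t(Uu)\lesssim\|u\|$. The singular values of the norm $E_t(U\,\cdot)$ have product $\prod_i\sigma_i(t)2^{-\Delta/k_i}\ge n^{-cn}$. Each is $\lesssim1$, so the least is at least $n^{-cn}$. ▮

We call $w(\alpha)$ the *weight* of $u^\alpha$. A polynomial $G$ whose monomials all have weight one satisfies Euler's identity

$$\sum_i\frac{u_i}{k_i}\,\partial_iG=G.$$

The centre, the axes and the weights are unknown to us. But the identity is linear in the affine field that they define, so such a field can be found by least squares.

**2.7. Definition.** *The extrapolation of length $J$ from $(x,t)$ is the following cheap computation. Compute a frame $B$ at $(x,2^{-t})$ and put $\eta=2^{-dJ}$.*

(1) *Find the affine field $Y(z)=Az+a$ that minimizes $\|[Yg-g]\|^2+\eta^2\|Y\|^2$.*

(2) *If $A$ is singular, return $x$. Otherwise put $\bar z=-A^{-1}a$.*

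(3) *Let $P$ be the symmetric matrix with $v^TPv=\|[v^T\nabla g]\|^2$, and put $H=\nabla^2g(\bar z)+P$.*

(4) *Solve $0\in\nabla g(\bar z)+H(z-\bar z)+\mathcal L(z)$, and return $x'=x+Bz$.*

*Here $J$ is a power of two with $1\le J\le T$.*

**2.8. Theorem.** *There is a number $J_0=n^c$ with the following property. Suppose that $e(x)\le2^{-t}$, that $J\ge J_0$, and that no critical level lies within $\Delta=d\cdot d!\,J$ of $t$. Then the extrapolation satisfies $e(x')\le2^{-t-J}$.*

*Proof.* In this proof, $O(a)$ denotes a quantity bounded by $2^{n^c}a$. For polynomials and fields, the bound refers to their coefficients. Put $\zeta=2^{-J}$, so that $\eta=\zeta^d$. A bounded number of times we shall compare an error $O(\zeta)$ with a lower bound $1/O(1)$. We choose $J_0$ so that the error is always less than half the bound.

*Coordinates.* Take $U$ from Theorem 2.6, and define $u$ by $x+Bz=x^*+Uu$. By Proposition 2.2(2) and (2.6), this affine change of variables and its inverse are $O(1)$. It therefore changes the norms of fields, and of polynomials modulo affine functions, by factors $O(1)$. We work in the coordinates $u$, in which the solution is the origin.

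Up to an affine function, $g$ equals the convex polynomial $\hat g(u)=2^tD_{x^*}(Uu)$. A weight other than one differs from one by at least $1/d!$. Hence (2.1), (2.6) and (2.7) give

$$\hat g=G+O(\eta),\qquad\hat g(u)\ge\min\{\|u\|^2,\|u\|^d\}/O(1), \tag{2.9}$$

where $G=O(1)$ contains only monomials of weight one. Let $V$ be the span of the coordinate vectors with $k_i=2$.

*The point $\bar z$ lies close to $V$.* The Euler field $Y_0(u)=(u_i/k_i)_i$ satisfies $Y_0G=G$. It gives the value $O(\eta^2)$ in step (1). Consequently $Y=O(1)$, and $X=Y-Y_0$ satisfies $[XG]=O(\eta)$.

Assign the weight $1/k_j-1/k_i$ to the field $u_j\partial_i$, and the weight $-1/k_i$ to $\partial_i$. Split $X=\sum_\omega X_\omega$ accordingly. Always $\omega\ge-1/2$, and $X_{-1/2}$ is a constant vector $b\in V$. The monomials of $X_\omega G$ have weight $1+\omega$, whereas affine monomials have weight at most $1/2$. Therefore

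$$X_\omega G=O(\eta)\qquad(\omega>-\tfrac12). \tag{2.10}$$

We claim that $X_\omega=O(\eta)$ when $\omega\notin\{0,-1/2\}$. Suppose $X_\omega\ne0$, and put $Z=X_\omega/\|X_\omega\|$.

The linear part of $Z$ shifts weights by $\omega\ne0$, and the variables have at most $d-1$ distinct weights. So this linear part is nilpotent, and the flow $\Phi_s(u)$ of $Z$ is a polynomial in $s$ of degree less than $d$. Its linear coefficient is $Z(u)$. Choose $u$ with $\|u\|\le1$ and $\|Z(u)\|\gtrsim1$. For $R\ge1$, equivalence of norms gives

$$R\lesssim\max_{0\le s\le R}\|\Phi_s(u)\|\lesssim R^d.$$

By (2.9), we can choose $R=O(1)$ so that $\hat g(\Phi_s(u))\ge\hat g(u)+1$ for some $s\in[0,R]$. On this interval

$$\frac d{ds}\hat g(\Phi_s(u))=(Z\hat g)(\Phi_s(u))=O(\|ZG\|+\eta).$$

It follows that $\|ZG\|\ge1/O(1)$. Together with (2.10), this proves the claim.

We now have $Y(u)=A_0u+b+O(\eta)$, where $A_0$ is the matrix of $Y_0+X_0$ and maps $V$ into itself. For $\|u\|=1$, (2.9) and (2.10) give

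$$\nabla G(u)^TA_0u=G(u)+O(\eta)\ge1/O(1).$$

Thus $A_0^{-1}=O(1)$, and $A$ is nonsingular. The zero $\bar z$ of $Y$ has coordinates

$$\bar u=v+O(\eta),\qquad v=-A_0^{-1}b\in V,\qquad v=O(1). \tag{2.11}$$

*The variables in $V$ separate from the others.* Write $u=(u',u'')$, where $u'$ lists the coordinates with $k_i=2$. Listing the monomials of weight one shows that

$$G(u)=\tfrac12u'^TH_0u'+\sum_iu_i'h_i(u'')+G_1(u'').$$

Every monomial of $h_i$ has degree at least two, and every monomial of $G_1$ has degree at least three.

Let $\|u''\|\le1$, let $u_i'=\pm1/\zeta$, and let the other coordinates of $u'$ vanish. The Hessian of $\hat g$ in the variables $u''$ is then

$$\pm\zeta^{-1}\nabla^2h_i(u'')+\nabla^2G_1(u'')+O(\eta\zeta^{2-d}).$$

It is positive semidefinite for both signs. Hence $h_i=O(\zeta)$, and

$$\hat g=\tfrac12u'^TH_0u'+G_1(u'')+O(\zeta). \tag{2.12}$$

By (2.9), $H_0\succeq I/O(1)$, and $G_1\ge1/O(1)$ on its unit sphere.

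*The linear step.* By (2.11) and (2.12),

$$\nabla\hat g(\bar u)=(H_0v',0)+O(\zeta),\qquad\nabla^2\hat g(\bar u)=\operatorname{diag}(H_0,0)+O(\zeta).$$

The quadratic form $P$ is the squared norm of the linear map that sends a direction $r$ to $r^T\nabla\hat g$ modulo affine functions. Up to $O(\zeta)$, this map is $r\mapsto r''^T\nabla G_1$. The latter map vanishes on $V$. Its norm is at least $1/O(1)$ when $\|r''\|=1$, because

$$G_1(r'')=\int_0^1r''^T\nabla G_1(sr'')\,ds.$$

It follows that

$$P\bar u=O(\zeta),\qquad H\succeq I/O(1),\qquad\nabla\hat g(\bar u)-H\bar u=O(\zeta).$$

Since $\nabla\hat g(0)=0$, the affine map in step (4) differs from $\nabla g$ at $z^*$ by $O(\zeta)$. By (2.2) and strong monotonicity, the output of that step satisfies $z-z^*=O(\zeta)$. Hence $2^te(x')=O(\zeta^2)\le\zeta$. ▮

We can now prove the first main result.

**2.9. Theorem.** *Fix $d$, and let $F$ be as in (1.1). Suppose that the coefficients of $f$ are bounded by a given $\Lambda\ge4$ and that $\nabla^2f\succeq\Lambda^{-1}I$. For $0<\varepsilon<1$, a point within distance $\varepsilon$ of $x^*$ can be computed with at most*

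$$\big(n+\log\log(\Lambda/\varepsilon)\big)^c$$

*arithmetic operations, comparisons and solutions of positive definite LCPs of order $m$. When $m=0$, no LCP is needed.*

*Proof.* We have $e(x)\ge\|x-x^*\|^2/(2\Lambda)$. So we can choose a power of two $T\asymp\log(\Lambda/\varepsilon)$, with $T\ge\max\{J_0,\log\Lambda\}$, such that

* $e(0)\le2^T$;
* $e(x)\le2^T$ implies $\|x\|\le2^T$;
* $e(x)\le2^{-T}$ implies $\|x-x^*\|\le\varepsilon$.

We maintain a pair $(x,t)$ with $e(x)\le2^{-t}$. We start from $(0,-T)$ and stop when $t\ge T$. One pass is as follows.

(1) For $J=1,2,4,\dots,T$, compute the extrapolation $x^J$ of length $J$. Discard it if $\|x^J\|>2^T$. Put $x^0=x$.

(2) Apply Proposition 2.4 to each remaining pair $(x^J,2^{-t-J})$, including $J=0$.

(3) Take the largest $J$ for which the procedure succeeds. Replace $x$ by its output and $t$ by $t+J+1$.

A pass is cheap and preserves the invariant. It raises $t$ by at least one, because $J=0$ always succeeds.

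Let $r(t)$ be the distance from $t$ to the nearest critical level, with $r(t)=\infty$ if there is none. If $r(t)\ge2d\cdot d!\,J_0$, Theorem 2.8 shows that the pass raises $t$ by at least

$$\min\{T,\ r(t)/(2d\cdot d!)\}.$$

Thus at most $c$ passes have $r(t)\ge T$.

Charge each other pass to a nearest critical level. A given level is charged at most $cJ_0$ times at distances below $2d\cdot d!\,J_0$. It is charged at most $c$ times in each larger dyadic range of distances. There are at most $nd$ levels, so the number of passes is at most $cn(J_0+\log T)$. ▮

**2.10. Remark.** The iteration (2.3) is the classical forward-backward method. The determinant exchange in Proposition 2.3 is the one used for barycentric spanners by Awerbuch and Kleinberg [2008]. Taking long steps between polynomially many exceptional events is an idea of Vavasis and Ye [1996] for linear programming. For a pure power of one variable, steps (1) and (2) of Definition 2.7 play the part of Schröder's correction of Newton's method at a multiple root.

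## § 3. Application to the Exact Solution of NLCP(F)

From now on $f$ is only assumed convex, and the data are rational.

**3.1. Definition.** *A circuit is a straight-line program that starts from 1 and uses $+$, $-$ and $\times$. We consider four problems.*

* PosSLP: *decide whether the integer computed by a circuit is positive.*
* LIN: *given an index $i$ and circuits for the entries of a positive definite integer matrix $M$ and an integer vector $q$, decide whether $z_i>0$ in the solution of* LCP$(M,q)$.
* POLY$_d$: *given $m$, an operator (1.1) and a polynomial $h$ of degree at most $d$, decide whether there is a solution. If there is, find the sign of $h$ at the least two-norm solution. Coefficients may be given in binary or as quotients of circuits.*
* QUART: *given a convex polynomial $f$ of degree at most four with rational coefficients in binary, decide whether $f(x)\le0$ for some $x\ge0$.*

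*Convexity and positive definiteness are promised and need not be checked.*

PosSLP lies in the counting hierarchy [Allender et al., 2009]. We also need the following consequence of effective quantifier elimination [Basu, Pollack and Roy, 2006, Theorem 14.16] and Cauchy's bound for roots.

**3.2. Theorem.** *Let $\Phi(s)$ be a first-order formula over the reals, of length $\ell\ge2$ and with one free variable. Suppose that it has a bounded number of quantifier blocks and uses integer polynomials of bounded degree. Put $R=2^{2^{\ell^c}}$, where $c$ depends only on these bounds. Then the truth value of $\Phi$ is constant on $(0,1/R]$ and on $[R,\infty)$.*

Numbers given by circuits may occur in $\Phi$, since each gate can be described by one variable and one equation. We mostly use the theorem in this form: a statement that holds for all sufficiently small $s>0$ holds for all $s\in(0,1/R]$.

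The next two propositions show that convex quartics can carry out the computations of a circuit. Identify the quaternions with $\Re^4$. A *quaternion program* is a sequence $x^0=(x_1^0,\dots,x_r^0)$ in which each term is a rational unit quaternion, the conjugate of an earlier term, or the product of two earlier terms. All terms have norm one, and this is what makes the following construction possible.

**3.3. Proposition.** *From a quaternion program one can construct, in polynomial time, a rational quartic $f_0\ge0$ on $\Re^{4r}$ with*

$$f_0(x^0)=0,\qquad\nabla^2f_0(x)\succeq(1+\|x\|^2)I\quad\text{for all }x.$$

*Proof.* Suppose that $p(x)$ has these properties for the first $k-1$ terms, with $p=0$ when $k=1$. Let the next term be $y=Q(x)$. For each of the three kinds of term,

$$\|Q(x)\|\le1+\|x\|^2,\quad\|Q'(x)\xi\|^2\le5(1+\|x\|^2)\|\xi\|^2,\quad\|Q''[\xi,\xi]\|\le2\|\xi\|^2.$$

Put $\lambda=4k+1$, and consider

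$$7\lambda^2p(x)+\lambda\|y-Q(x)\|^2+(\|x\|^2+\|y\|^2-k)^2.$$

This polynomial is nonnegative and vanishes at the values of the program.

In a direction $(\xi,\eta)$, the second derivative of the middle term is at least

$$\lambda\|\eta\|^2-\big(14\lambda(1+\|x\|^2)+4\lambda\|y\|\big)\|\xi\|^2.$$

That of the last term is at least

$$4(\|x\|^2+\|y\|^2-k)(\|\xi\|^2+\|\eta\|^2).$$

Now use $4\lambda\|y\|\le\|y\|^2+4\lambda^2$ and $7\lambda^2\ge4\lambda^2+15\lambda$. The sum of the three second derivatives is at least $(1+\|x\|^2+\|y\|^2)(\|\xi\|^2+\|\eta\|^2)$, as required. The product of all the factors $7\lambda^2$ has polynomial length. ▮

**3.4. Proposition.** *Let circuits be given for integer vectors $a,b$ and an integer matrix $A$ with linearly independent columns, possibly none. Suppose that*

$$\nu:=\min_{z\ge0}\|Az-b\|^2\ne\|a\|^2.$$

*One can construct, in polynomial time, a convex quartic $f(x,z)$ with rational coefficients in binary and with the following properties.*

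(1) *If $\nu<\|a\|^2$, then $f(x,z)<0$ for some $z\ge0$ and some $x$ with $\|x\|_\infty\le1$.*

(2) *If $\nu>\|a\|^2$, then $f(x,z)>0$ for all $x$ and all $z\ge0$.*

*Proof.* Call a unit quaternion $s$ a *$\delta$-seed* if $\delta>0$ and $\|s-1-\frac12\delta\mathbf i\|\le\delta^2$. In this proof, $o$ and $O$ refer to $\delta\to0$ for fixed circuits, uniformly over all $\delta$-seeds.

*Arithmetic.* Say that a quaternion computed from a seed *codes* the integer $v$ with exponent $\kappa\ge1$ if it equals

$$1+\tfrac12\delta^\kappa(v\mathbf i+o(1)).$$

The seed codes 1 with exponent 1. Conjugation codes negation. The product of two codes with the same exponent codes the sum.

Let $\sigma(x)=\rho x\bar\rho$ with $\rho=(1+\mathbf i+\mathbf j+\mathbf k)/2$. This map permutes $\mathbf i,\mathbf j,\mathbf k$ cyclically. Define

$$x*x'=\alpha\beta\bar\alpha\bar\beta,\qquad\alpha=\sigma(x),\quad\beta=\sigma^2(x').$$

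For unit quaternions, $\alpha\beta\bar\alpha\bar\beta-1=2(\operatorname{Im}\alpha\times\operatorname{Im}\beta)\bar\alpha\bar\beta$. So $x*x'$ codes the product of the two integers, and the exponents add.

For each gate of the circuits, we keep a code $x$ of its value and a code $u$ of 1 with the same exponent. From $(x,u)$ and $(x',u')$, multiplication and addition produce respectively

$$(x*x',\ u*u')\qquad\text{and}\qquad\big((x*u')(u*x'),\ u*u'\big).$$

At the end, we bring all entries of $A,b,a$ to a common exponent $\kappa$ by applying $*$ with the codes of 1. We also form a code of 1 with exponent $2\kappa$. This program has polynomial length.

Let $y=(\tilde A,\tilde b,\tilde a,\zeta)$ list the $\mathbf i$-coordinates of these outputs, which we take to be distinct terms of the program. With $\theta=\delta^\kappa/2$, their values $y^0$ satisfy

$$(\tilde A,\tilde b,\tilde a)=\theta\big((A,b,a)+o(1)\big),\qquad\zeta=2\theta^2(1+o(1)). \tag{3.1}$$

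*Comparison.* Put

$$\phi(y,z)=\|\tilde Az-\zeta\tilde b\|^2+(\zeta^2+\|z\|^2)^2,\qquad\psi(y)=\zeta^2\|\tilde a\|^2.$$

Then $\psi(y^0)=4\theta^6(\|a\|^2+o(1))$ and $\nabla\psi(y^0)=O(\theta^4)$. We claim that for all sufficiently small $\delta$:

(i) if $\nu<\|a\|^2$, then $\phi(y^0,z)<\psi(y^0)$ for some $z\ge0$;

(ii) if $\nu>\|a\|^2$, then for all $y$ and all $z\ge0$,

$$\phi(y,z)-\psi(y^0)-\nabla\psi(y^0)^T(y-y^0)+\|y-y^0\|^2>0.$$

For (i), take $z=2\theta^2\bar z$, where $\bar z$ attains $\nu$. This gives $\phi(y^0,z)=4\theta^6(\nu+o(1))$.

For (ii), a violation forces $y-y^0=O(\theta^3)$. Then $y$ also satisfies (3.1), and the linear term is $O(\theta^7)$. Since $A$ has independent columns, the least squares value is continuous in the data at $(A,b)$. Hence $\phi(y,z)\ge4\theta^6(\nu-o(1))$, which is a contradiction.

By Theorem 3.2, (i) and (ii) hold for every $\delta$-seed with $\delta\le2^{-2^p}$, where $p$ is a fixed polynomial in the input length.

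*The seed.* Given a $\delta$-seed $s$, write $s*s=1+w$, so that $w=\frac12\delta^2(\mathbf i+o(1))$. Let $w_1$ be the $\mathbf i$-coordinate of $w$, and put

$$s'=(1+w)\,\mathbf i\,(1+w)\,\bar{\mathbf i}.$$

Since $2\operatorname{Re}w=-\|w\|^2$, we have $\|s'-1-2w_1\mathbf i\|\le2\|w\|^2$. So when $\delta$ is below an absolute constant, $s'$ is a $\delta'$-seed with $0<\delta'=4w_1\le3\delta^2$. Starting from a fixed rational seed with small enough $\delta$, $p$ repetitions give a seed with $\delta\le2^{-2^p}$.

*The quartic.* Apply Proposition 3.3 to the whole program, including the computation of the seed. The list $y$ is a sublist of the coordinates of $x$. Put

$$f(x,z)=14f_0(x)-\psi(y)+\phi(y,z).$$

To check convexity, write $\hat A=[\tilde A,-\tilde b]$ and $\hat z=(z,\zeta)$, and let $\Xi$, $\xi$ and $\dot y$ be the increments of $\hat A$, $\hat z$ and $y$ along a line. The second derivative of $\|\hat A\hat z\|^2$ is at least

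$$4(\hat A\hat z)^T\Xi\xi\ge-2\|y\|^2\|\dot y\|^2-2\|\hat z\|^2\|\xi\|^2.$$

That of $\|\hat z\|^4$ is at least $4\|\hat z\|^2\|\xi\|^2$, and that of $\psi$ is at most $12\|y\|^2\|\dot y\|^2$. Hence $f$ is convex, and $14f_0-\psi$ has Hessian at least $14I$.

Both $f_0$ and $\nabla f_0$ vanish at $x^0$. So (i) gives (1). The Taylor lower bound for $14f_0-\psi$ at $x^0$, together with (ii), gives (2). ▮

We come to the second main result.

**3.5. Theorem.** *Fix $d\ge4$.*

(1) *The problems* POLY$_d$, QUART *and* LIN *are equivalent under polynomial time Turing reductions. Their decision versions, as promise problems, lie in* $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, *and hence in the counting hierarchy.*

(2) *The problem* POLY$_d$ *with $m=0$, and the problem* QUART *without the constraint $x\ge0$, are equivalent in the same sense to* PosSLP.

*Proof.* We first reduce POLY$_d$ to LIN. Let $x_\varepsilon$ be the solution for $F+\varepsilon I$. If the problem is solvable, $x_\varepsilon$ tends to the least two-norm solution $\bar x$ as $\varepsilon\downarrow0$ [Brézis, 1973]. Otherwise $\|x_\varepsilon\|\to\infty$, since any limit point would be a solution.

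By Theorem 3.2 there is a number $R=2^{2^p}$, with $p$ polynomial in the input length, having two properties in the solvable case. First, $\|\bar x\|\le R$. Second, $h(\bar x)=0$ or $|h(\bar x)|\ge1/R$.

For all sufficiently small $\varepsilon$, every $x$ with $\|x-x_\varepsilon\|\le\varepsilon$ satisfies

$$\begin{cases}\|x\|<R+1\ \text{ and }\ |h(x)-h(\bar x)|<1/(2R)&\text{in the solvable case,}\\ \|x\|>R+1&\text{otherwise.}\end{cases} \tag{3.2}$$

By Theorem 3.2 again, we may take $\varepsilon=2^{-2^{p'}}$ with $p'$ polynomial. Theorem 2.9, applied to $f+\frac\varepsilon2\|x\|^2$, finds such an $x$ in polynomially many steps. Then (3.2) answers the problem.

To simulate these steps, store each number as a quotient of two circuits with shared gates. An arithmetic operation adds a bounded number of gates. A comparison needs only PosSLP, which is LIN with $M=1$. For an LCP, clear denominators by a positive factor and use $m$ calls to LIN to find the support $I$ of the solution. Gaussian elimination in $M_{II}z_I=-q_I$ then gives the solution itself. When $m=0$, only PosSLP is used.

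Alternatively, each support can be guessed, and the resulting solution checked with PosSLP. The solution of each LCP is unique, so all successful guesses lead to the same answer. This proves the membership statement in (1).

Next, QUART reduces to POLY$_4$ with $K=0$ and $h=f$, with or without the sign constraint. Indeed, a convex polynomial that is bounded below on a nonempty polyhedron attains its minimum [Belousov and Klatte, 2002]. So if there is no solution, the answer is yes.

To reduce PosSLP to QUART, let $v$ be the given integer. Apply Proposition 3.4 with no variables $z$, with $b=2v-2$ and with $a=2v$. Then $b^2\ne a^2$, and $b^2<a^2$ exactly when $v>0$. This proves (2). Translating $x$ so that the cube $\|x\|_\infty\le1$ lies in the orthant gives the reduction to the constrained problem as well.

It remains to reduce LIN to QUART. Let $z^*$ solve LCP$(M,q)$, and put $S=(M+M^T)/2$. For $\omega>0$, take any square matrix $E$ with

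$$S\preceq E^TE\preceq(1+\omega^3)S. \tag{3.3}$$

Put $r=\frac12E^{-T}q$ and $a=(r,\omega)$, and let

$$\nu=\min\big\{\|Ez+r\|^2+\omega^{-2}\|Mz+q-w\|^2:\ z\ge0,\ w\ge0,\ z_i=0\big\}.$$

The columns of this least squares problem are independent, and

$$\|Ez+r\|^2=z^TE^TEz+q^Tz+\|r\|^2.$$

If $z_i^*=0$, then $\nu-\|r\|^2\le\omega^3z^{*T}Sz^*$. So $\nu<\|a\|^2$ for small $\omega$.

If $z_i^*>0$, then $\nu-\|r\|^2$ stays above a positive constant as $\omega\downarrow0$, uniformly in $E$. Otherwise coercivity would give a limit point $z\ge0$ with $Mz+q\ge0$, $z^T(Mz+q)\le0$ and $z_i=0$, contrary to uniqueness. So $\nu>\|a\|^2$ for small $\omega$.

By Theorem 3.2, we may take $\omega=2^{-2^p}$ with $p$ polynomial. To find a rational $E$ satisfying (3.3), factor $S=LDL^T$ with $D$ diagonal. Locate each $\sqrt{D_{jj}}$ within a factor two by bisection on the exponent. Then approximate it from above by Heron's iteration, which converges quadratically. This takes polynomially many operations and comparisons, and the comparisons have already been reduced to QUART.

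After clearing denominators, Proposition 3.4 and the translation above decide whether $\nu<\|a\|^2$ with one further call to QUART. ▮

**3.6. Remarks.** 1. Combining doubly exponential convergence with separation bounds is a known way of reducing exact questions to PosSLP; see [Allender et al., 2009] and [Etessami, Stewart and Yannakakis, 2017]. PosSLP-hardness of semidefinite programming is due to Tarasov and Vyalyi [2008]. Commutators were used to multiply numbers by Ben-Or and Cleve [1992], and they are used to produce small rotations in the Solovay–Kitaev algorithm [Dawson and Nielsen, 2006].

2. Linear feasibility with data given by circuits is an instance of POLY$_2$, with $f=h=\|Ax-b\|^2$. Mean payoff games reduce to linear programs whose coefficients are powers with binary exponents; see [Schewe, 2009] and [Allamigeon et al., 2014]. A polynomial time algorithm for QUART would therefore solve both PosSLP and these games in polynomial time. In the other direction, suppose that positive definite LCPs could be solved with a number of arithmetic operations and comparisons polynomial in their order. Then all the problems of Theorem 3.5 would be equivalent to PosSLP.

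3. The results have three restrictions. The degree is fixed, and the exponents grow with it. Theorem 2.9 counts exact arithmetic operations rather than bit operations, and we make no claim of practical efficiency. Finally, the skew part of the Jacobian of $F$ is constant. The monotone map $(x_1+\sqrt3\,x_2^2,\ x_2^3)$ illustrates the difficulty in general: the symmetric part of its Jacobian is singular at every point, so its degeneracy does not indicate where the solution is. The lower bounds apply to general monotone polynomial maps, but we have not proved the upper bounds for them.
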